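# Information-Theoretic Causal Discovery from Independent Conditionals Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic independence of conditionals says which causal graphs to accept, but not how to find one. TOPIC [Xu et al., 2025] finds the true graph greedily under two further assumptions: faithfulness, and a compression asymmetry between nodes and their descendants. We remove both for strictly positive distributions. The *redundancy* of a graph is the amount by which the total Kolmogorov complexity of its conditionals exceeds that of the joint distribution. With $O(p^2)$ complexity queries on $p$ variables, a greedy search returns the best graph whenever the runner-up has more than three times its redundancy, up to an additive constant. It therefore succeeds whenever independence of conditionals identifies the graph at all. In general it approximates the least redundancy within a factor $\binom p2$, which is optimal up to $O(\log^2p)$ for deterministic searches with polynomially many queries. Both guarantees rest on a new information inequality for marginals and conditionals.

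## 1 INTRODUCTION

Conditional independences determine a causal graph only up to Markov equivalence. To go further, Janzing and Schölkopf [2010] postulate that the causal conditionals share no algorithmic information. Applying this postulate directly means inspecting every order of the variables.

Xu, Mameche and Vreeken [2025] avoid this search with TOPIC, which builds the graph from its sources. Their main result (Theorems 3.3 and 3.5 there) states that TOPIC recovers the true graph under three assumptions:

- **(IC)** algorithmic independence of conditionals, their Assumption 3.2;
- **(F)** algorithmic faithfulness, their Assumption 3.1;
- **(A)** better compression in the causal direction between each resolved node and each of its descendants, their Assumption 3.4.

Only (IC) is the causal postulate. The other two serve to make the search work. Can an efficient search recover every graph that (IC) identifies?

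We show that it can, for strictly positive distributions. Our algorithm PEEL removes one node at a time, starting from the sinks. If the postulate singles out one graph, PEEL returns it. If the postulate admits several, PEEL returns one of them. The guarantees are quantitative, so (IC) need only hold approximately.

We also characterize identifiability by one condition per edge of the transitive reduction. This condition follows from (IC) and (F), so (A) is not needed even under faithfulness. It also holds in models where (F) and (A) fail and TOPIC errs. Finally, we prove that our approximation factor is nearly optimal, and that no efficient search achieves any such factor without positivity.

## 2 PRELIMINARIES

We fix notation and make precise what the complexity of a conditional means.

### 2.1 Problem Setup

Let $V=\{1,\dots,p\}$ with $p\ge2$. Each $X_j$ takes values in a finite set of integers or in a real interval. We identify the distribution $P$ with its density relative to a fixed product probability measure $\mu$, such as the uniform or standard Gaussian measure.

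**Assumption 2.1.** *[Positivity] $P>0$ almost everywhere.*

Additive noise models with Gaussian noise, for example, are positive. We write $P_S$ for the marginal density of $X_S$ and put $P_{B|S}=P_{B\cup S}/P_S$. These are regarded as functions on the whole space, identified when equal almost everywhere. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ to $S+v$ and $S-v$.

A directed acyclic graph (DAG) $G$ is *Markov* if $P=\prod_jP_{j|pa_j^G}$. It is *minimal* if, in addition, no proper subgraph is Markov.

**Assumption 2.2.** *[Minimality] The true graph $G^*$ is minimal.*

This is unavoidable, since a superfluous edge changes no conditional. It is weaker than faithfulness as used by Xu et al., under which every true edge compresses.

An order $\pi$ has prefixes $A_k=\{\pi_1,\dots,\pi_k\}$. Its graph $G_\pi$ contains $i\to\pi_k$, for $i\in A_{k-1}$, exactly when $P_{\pi_k|A_{k-1}}\ne P_{\pi_k|A_{k-1}-i}$. For positive $P$, the graph $G_\pi$ is minimal, and it is the only minimal DAG with topological order $\pi$ [Pearl, 1988]. Its conditionals are the functions $P_{\pi_k|A_{k-1}}$.

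A set is *ancestral* if it contains the parents of all its members. We write $An(u)$ for $u$ together with its ancestors in $G^*$.

### 2.2 Information-Theoretic Causal Discovery

Kolmogorov complexity applies to strings, so distributions need an encoding. Xu et al. leave it implicit, and we use the following one.

Fix a countable family $\mathcal P=(P^1,P^2,\dots)$ of positive densities that contains $P$. A *feature* is one of the maps $P\mapsto P_{B|S}$, or one of the cross ratios defined in Appendix A.2. List the values of all features on all $P^i$, and name each function by its first position in the list. Then $K$ denotes the prefix complexity of a name or a tuple of names [Li and Vitányi, 2009].

The universal machine must be able to decide whether two entries of the list are equal. This is decidable for Gaussians with rational parameters and for rational probability tables, the setting of Marx and Vreeken [2022]. For tables, $K$ is the ordinary complexity of the table up to a constant. For other families, such as all computable positive densities, we supply equality as an oracle, and the proofs are unchanged.

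The symbols $\stackrel+\le$ and $\stackrel+=$ hide constants that depend on $p$, $\mathcal P$ and the machine, but not on $P$. Algorithmic mutual information is

$$I_A(x;y)=K(x)+K(y)-K(x,y),$$

$$I_A(x;y\mid z)=K(x,z)+K(y,z)-K(x,y,z)-K(z).$$

The *redundancy* of a Markov DAG is

$$D(G)=\sum_jK\big(P_{j|pa_j^G}\big)-K(P).$$

We use (IC) in its original joint form, $D(G^*)\stackrel+=0$, which Xu et al. give as a reformulation of their assumption.

## 3 FRAMEWORK

We score a set $S$ by the information that its marginal shares with the conditional of all other variables:

$$f(S)=K(P_S)+K(P_{V|S})-K(P)\stackrel+=I_A(P_S;P_{V|S}).$$

### 3.1 Algorithm

PEEL starts from $S_p=V$. For $k=p,\dots,1$ it performs three steps.

1. Call the oracle to obtain $\pi_k\in\arg\min_{v\in S_k}f(S_k-v)$.
2. Set $S_{k-1}=S_k-\pi_k$.
3. Add $i\to\pi_k$ for every $i\in S_{k-1}$ with $P_{\pi_k|S_{k-1}}\neq P_{\pi_k|S_{k-1}-i}$.

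The output is $\hat G=G_\pi$. We call an evaluation of $K(P_{B|S})$ a *score query*. The term $K(P)$ does not affect Step 1, so PEEL uses at most $p(p+1)$ score queries and $\binom p2$ conditional independence tests, whatever the degrees of the graph.

Call an edge $v\to u$ of $G^*$ *reduced* if there is no other directed path from $v$ to $u$. With $Z=An(u)-u-v$, its *margin* is the cost of reversing it:

$$\gamma(v,u)=K(P_{u|Z})+K(P_{v|Z+u})-K(P_{v|Z})-K(P_{u|Z+v}).$$

We compare three numbers, with $\min\emptyset=\infty$:

$$\varepsilon=D(G^*),\qquad \varepsilon'=\min_{G\ne G^*\text{ minimal}}D(G),\qquad \gamma=\min_{v\to u\text{ reduced}}\gamma(v,u).$$

**Theorem 3.1.** *[DAG Identifiability] There is a constant $c$, independent of $P$, such that under Assumptions 2.1 and 2.2:*

*(a) If $\varepsilon'>3\varepsilon+4c$, or more generally if $\gamma>2\varepsilon+4c$, then $\hat G=G^*$.*

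*(b) In every case, $D(\hat G)\le\binom p2(\varepsilon+2c)+c$.*

*(c) The margin determines the redundancy of the runner-up: $\gamma-\varepsilon-4c\le\varepsilon'\le\gamma+\varepsilon$.*

The proof is in Appendix A.3. Under (IC), $\varepsilon$ is bounded, and the postulate identifies $G^*$ when every rival has redundancy beyond the constants being ignored. By (c), this happens exactly when all margins are beyond those constants. By (a), PEEL then returns $G^*$. By (b), the output satisfies (IC) whether or not $G^*$ is identifiable.

The theorem uses nothing about $G^*$ except minimality. Thus (b) also holds with $\varepsilon$ equal to the least redundancy of any Markov DAG. If score queries have additive error at most $\zeta$, the theorem holds with $c+4\zeta$ in place of $c$.

### 3.2 Oracle

A greedy choice could look harmless and still leave a set of variables that has no good order. The following inequality rules this out.

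**Theorem 3.2.** *[Intersection Inequality] Under Assumption 2.1, all $S,T\subseteq V$ satisfy*

$$f(S\cap T)\stackrel+\le f(S)+f(T).$$

We prove this in Appendix A.2. The two conditionals $P_{V|S}$ and $P_{V|T}$ both contain the odds ratios between $S\setminus T$ and $T\setminus S$, so their descriptions overlap. This overlap pays for what the two marginals lack in order to determine $P$.

The inequality is used as follows. Let $v$ be the last element of $S_k$ in a true topological order. Then $S_k-v$ is the intersection of $S_k$ with an ancestral set, and ancestral sets have small score. A cheap step is therefore available even if earlier steps have left the true order.

The same ingredients relate our condition to faithfulness.

**Proposition 3.3.** *[Faithfulness Gives a Margin] For every reduced edge $v\to u$, with $Z=An(u)-u-v$,*

$$\gamma(v,u)\ \stackrel+\ge\ I_A(P_{v|Z};P_{u|Z})-2\varepsilon\ \stackrel+\ge\ I_A(P_v;P_u\mid P_Z)-3\varepsilon .$$

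The proof is in Appendix A.4. Adjacent nodes are never d-separated, so (F) asserts that the last mutual information is not negligible. Once it exceeds $5\varepsilon$ plus a constant, Theorem 3.1(a) applies. For positive distributions, we thus obtain the conclusion of Xu et al. without (A), and with at most one instance of (F) per edge. Section 6 shows that our condition is strictly weaker than theirs.

### 3.3 Optimality

Consider deterministic algorithms that make score queries and output an order. The last bits of a complexity depend on the universal machine, so we allow answers with logarithmic error, which PEEL tolerates. Constants in $O(\log n)$ may depend on $p$.

**Theorem 3.4.** *[Lower Bounds] Let $p=2k\ge4$ and $n\geq2$.*

*(a) Let $2\le t\le k$. For every algorithm with at most $2^t-2$ queries, there are a positive rational table and answers accurate to $O(\log n)$ such that the output has redundancy $\binom{k+1}2n+O(\log n)$, while some order has redundancy $\binom t2n+O(\log n)$.*

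*(b) For every algorithm with at most $\binom pk-2$ queries, there are a rational table with zeros and answers accurate to $O(\log n)$ such that the output has redundancy $n+O(\log n)$, while some order has redundancy $O(\log n)$.*

The proof is in Appendix B.1. By (a), an algorithm with $q\ge2$ queries loses a factor $\Omega(p^2/\log^2q)$. Hence Theorem 3.1(b) is optimal up to $O(\log^2p)$ for polynomial $q$. By (b), without positivity no factor depending only on $p$ is achievable with subexponentially many queries.

## 4 INSTANTIATION

We give two computable versions of PEEL. Both results are proved in Appendix C.

### 4.1 Homogeneous Domain

Although $K$ is uncomputable, the output of PEEL can be learned from i.i.d. data in the limit.

**Corollary 4.1.** *Suppose that equality of features is decidable and that the probabilities of rational boxes under $P^i$ are computable uniformly in $i$. Then there is a computable estimator that, almost surely, equals the output of PEEL for all sufficiently large i.i.d. samples from $P$.*

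### 4.2 Heterogeneous Domain

Suppose we observe $m$ contexts with positive densities. A graph is now Markov if it is Markov in every context, and $G_\pi$ is the union of the graphs of the individual contexts.

Each tuple of features partitions the contexts according to its value. Replace $K$ by the Shannon entropy of this partition under the uniform distribution on contexts. Evaluating $f$ then requires only comparisons of marginals and conditionals across contexts, which we assume to be exact.

**Corollary 4.2.** *With this score, Theorem 3.1 holds with $c=0$. Suppose further that the contexts are i.i.d. and that the conditionals of $G^*$ are drawn independently from finite sets. Then, almost surely for all large $m$, PEEL returns a minimal DAG whose conditionals are mutually independent. It returns $G^*$ whenever $G^*$ is the only such DAG.*

Here the mechanisms themselves are independent. Theorem 4.7 of Xu et al. instead assumes independent shift indicators together with shift faithfulness and sparsity, so the two statements are not directly comparable.

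## 5 RELATED WORK

To our knowledge, no earlier search with polynomially many queries is guaranteed to find a graph with algorithmically independent conditionals whenever one exists.

**Information-theoretic.** Lemeire and Janzing [2013] propose (IC) as a replacement for faithfulness, and Lemeire [2016] studies which independences it permits. Janzing and Steudel [2010] bound the dependence in the reverse direction for bivariate additive noise models. Wendong et al. [2025] study how causal structure arises from compression. These works concern which models to prefer. For the search problem, GLOBE [Mian et al., 2021] greedily optimizes a description length, and TOPIC [Xu et al., 2025] has the guarantee closest to ours. Treating complexity and entropy as instances of one submodular measure follows Steudel et al. [2010].

**Ordering-based.** Removing sinks one at a time is an established strategy, used by RESIT for additive noise models [Peters et al., 2014]. Montagna and Locatello [2026] apply it to invertible mechanisms with two auxiliary environments, under faithfulness and a variability condition. Raskutti and Uhler [2018] weaken faithfulness by searching all orders, and Mazaheri et al. [2026] weaken it using interventions.

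**Multi-Context.** Independent changes are used to orient edges by Ghassami et al. [2018], Huang et al. [2020] and Perry et al. [2022]. Guo et al. [2023] identify graphs from exchangeable data under faithfulness. Mutual information between partitions of contexts appears in Mameche et al. [2024].

**Other Methods.** Two ingredients of Theorem 3.2 are classical: a positive law is determined by its full conditionals [Besag, 1974], and by its marginals and odds ratios [Sinkhorn, 1967, Osius, 2004]. Our contribution is to combine them into an information inequality. Sets with small $f$ are algorithmic analogues of statistical cuts [Barndorff-Nielsen, 1978]. Deriving greedy completeness from a closure property is familiar from antimatroids [Korte et al., 1991], and hiding a random set is a standard route to query lower bounds [Svitkina and Fleischer, 2011].

## 6 EXAMPLES

Our condition can hold on any graph. Let $X_j\in\{\pm1\}$ and

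$$X_j=N_j\prod_{i\in pa_j}X_i,$$

where the $N_j$ are independent signs with means $\theta_j$. Choose the $\theta_j$ among the $2^n$ multiples of $2^{-n-1}$ in $[\frac12,1)$, such that

$$K(\theta_1,\dots,\theta_p)\ge pn.\tag{1}$$

Such a choice exists by counting.

**Proposition 6.1.** *For every DAG $G^*$, this model is positive and minimal, with $\varepsilon=O(\log n)$ and $\gamma\ge n-O(\log n)$. Hence PEEL returns $G^*$ for all large $n$.*

The proof is in Appendix B.2. Now take the triangle with edges $1\to2$, $2\to3$ and $1\to3$. Here $X_3=N_2N_3$ is independent of $X_1$. The pair $(1,3)$ has zero compression gain in both directions, so (F) and (A) both fail. Even when given the correct order, TOPIC omits $1\to3$ in its first iteration and never reconsiders it. PEEL recovers all three edges.

## 7 CONCLUSION

For positive distributions, independence of conditionals needs no auxiliary assumption to be searched efficiently. Quadratically many score queries recover the graph whenever the postulate identifies it, and give a nearly optimal approximation otherwise.

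**Limitations.** We count queries, and a single query can involve all variables. Corollary 4.1 has no rate. The guarantees do not automatically transfer to regression-based description lengths, which need not be submodular. For general continuous families, our complexity is relative to an equality oracle. Like Xu et al., we assume causal sufficiency.

**Future Work.** We have not optimized the factor $3$ in Theorem 3.1(a), and a gap of order $\log^2p$ remains between our approximation bounds. It would also be useful to find practical codes that satisfy Theorem 3.2 with small error.

## A Theory for the Framework

### A.1 Properties of the Score

A tuple of features $x$ *determines* a tuple $z$ if any two members of $\mathcal P$ that agree on $x$ also agree on $z$. We use two properties of $K$.

- **(K1)** If $x$ determines $z$, then $K(z)\stackrel+\le K(x)\stackrel+=K(x,z)$.
- **(K2)** If $x$ and $y$ each determine $z$, and together determine $w$, then $K(w)+K(z)\stackrel+\le K(x)+K(y)$.

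For (K1), take the names of the values of $x$, search for the first $P^i$ with these values, and print the names of its values of $z$. The search halts because $P\in\mathcal P$. Only finitely many tuples occur below, so one constant covers them all.

For (K2), use the chain rule $K(x,z)\stackrel+=K(z)+K(x\mid z^*)$, where $z^*$ is a shortest program for $z$ [Li and Vitányi, 2009]. It gives $K(x,y,z)+K(z)\stackrel+\le K(x,z)+K(y,z)$, and (K1) finishes the argument.

Taking $z$ empty gives subadditivity. If $y$ determines $y'$, applying (K2) to $(x,y')$ and $y$ gives *data processing*: $I_A(x;y')\stackrel+\le I_A(x;y)$.

**Lemma A.1.**

*(i) If $A$ is ancestral in a Markov DAG $G$, then $f(A)\stackrel+\le D(G)$.*

*(ii) Every order satisfies $D(G_\pi)\stackrel+\le\sum_{k=1}^{p-1}f(A_k)$.*

*(iii) Every reduced edge satisfies $\gamma(v,u)\stackrel+\le f(An(u)-v)$.*

*Proof.* (i) Choose a topological order in which $A$ is a prefix. The conditionals of the nodes in $A$ multiply to $P_A$, and the others multiply to $P_{V|A}$. Hence $K(P_A)+K(P_{V|A})\stackrel+\le\sum_jK(P_{j|pa_j^G})$.

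(ii) The feature $P_{V|A_{k-1}}$ determines $P_{\pi_k|A_{k-1}}$, so $I_A(P_{A_{k-1}};P_{\pi_k|A_{k-1}})\stackrel+\le f(A_{k-1})$. Since $P_{A_k}$ determines both arguments,

$$K(P_{\pi_k|A_{k-1}})\stackrel+\le K(P_{A_k})-K(P_{A_{k-1}})+f(A_{k-1}).$$

Sum over $k=2,\dots,p$ and add $K(P_{A_1})$.

(iii) The pair $(P_{v|Z},P_{u|Z+v})$ determines the pair $(P_{u|Z},P_{v|Z+u})$. Hence $\gamma(v,u)\stackrel+\le I_A(P_{u|Z};P_{v|Z+u})$. By data processing in both arguments, this is at most $f(Z+u)$ up to a constant. ∎

### A.2 Proof of the Intersection Inequality

Put $U=S\cup T$ and $Z=S\cap T$. Write $z,a,b$ for the coordinates in $Z$, $S\setminus T$ and $T\setminus S$. The *cross ratio* of $S$ and $T$ is the function

$$\chi(z,a,b,a',b')=\frac{P_U(z,a,b)\,P_U(z,a',b')}{P_U(z,a,b')\,P_U(z,a',b)} .$$

Let $R(P)=(P_{V|U},\chi)$.

**Lemma A.2.** *Let $P$ and $Q$ be any positive densities.*

*(i) If $P_{V|S}=Q_{V|S}$ or $P_{V|T}=Q_{V|T}$, then $R(P)=R(Q)$.*

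*(ii) If both equalities hold, then $P_{V|Z}=Q_{V|Z}$.*

*(iii) If $R(P)=R(Q)$, $P_S=Q_S$ and $P_T=Q_T$, then $P=Q$.*

*Proof.* (i) Integrating $P_{V|S}$ over the coordinates outside $U$ gives $P_{U|S}$, and the quotient of the two is $P_{V|U}$. Replacing $P_U$ by $P_{U|S}$ leaves $\chi$ unchanged, because the factors $P_S(z,a)P_S(z,a')$ cancel. The case of $T$ is symmetric.

(ii) We have $P/Q=P_S/Q_S=P_T/Q_T$. This ratio is almost everywhere both a function of $(z,a)$ and a function of $(z,b)$. By Fubini's theorem it is a function $h(z)$. Integrating $P=hQ$ gives $h=P_Z/Q_Z$.

(iii) Let $L=\log(P_U/Q_U)$. Equality of the cross ratios gives, almost everywhere,

$$L(z,a,b)=L(z,a,b')+L(z,a',b)-L(z,a',b').$$

By Fubini's theorem we can fix $(a',b')$ so that this holds for almost all $(z,a,b)$. Thus $L=s(z,a)-t(z,b)$ with finite measurable functions $s$ and $t$. Since $\arctan$ is bounded and the marginals agree,

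$$\int(\arctan s-\arctan t)\,(P_U-Q_U)\,d\mu=0 .$$

Both factors have the sign of $L$, so the integrand is positive wherever $L\neq0$. Hence $P_U=Q_U$. Multiplying by $P_{V|U}=Q_{V|U}$ gives $P=Q$. ∎

*Proof of Theorem 3.2.* Write $R=R(P)$. Property (K2) gives

$$\begin{aligned}
K(P_{V|Z})+K(R)&\stackrel+\le K(P_{V|S})+K(P_{V|T}),\\
K(P_S,P_T)+K(P_Z)&\stackrel+\le K(P_S)+K(P_T),\\
K(P)&\stackrel+\le K(R)+K(P_S,P_T).
\end{aligned}$$

The first line uses Lemma A.2(i) and (ii). The second uses that $P_S$ and $P_T$ each determine $P_Z$. The third uses Lemma A.2(iii). Add the three lines, cancel $K(R)+K(P_S,P_T)$, and subtract $2K(P)$. ∎

### A.3 Proof of Theorem 3.1

Let $c\ge0$ bound the constants in Theorem 3.2 and Lemma A.1. Ancestral sets refer to $G^*$.

**Approximation.** Fix a topological order of $G^*$. Let $v$ be the last element of $S_k$ in this order, and let $A$ be the set of all nodes before $v$. Then $A$ is ancestral and $S_k-v=S_k\cap A$. For $k=p$ this gives $f(S_{p-1})\le f(A)\le\varepsilon+c$. For $k<p$,

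$$f(S_{k-1})\le f(S_k\cap A)\le f(S_k)+f(A)+c\le f(S_k)+\varepsilon+2c .$$

Thus $f(S_k)\le(p-k)(\varepsilon+2c)$ for $1\le k<p$. Lemma A.1(ii) proves (b).

**Removing a non-sink is expensive.** Let $A$ be ancestral, and let $v\in A$ have a child in $A$. We claim that

$$f(A-v)\ge\gamma-\varepsilon-3c.\tag{2}$$

Let $u$ be the earliest child of $v$ in $A$. A longer directed path from $v$ to $u$ would begin with an earlier child, which lies in $An(u)\subseteq A$. Hence $v\to u$ is reduced. Since $An(u)-v=(A-v)\cap An(u)$,

$$\gamma\le f(An(u)-v)+c\le f(A-v)+f(An(u))+2c\le f(A-v)+\varepsilon+3c .$$

**The runner-up.** Let $v\to u$ be reduced. No node of $Z=An(u)-u-v$ is a child of $v$ or of $u$, so $Z$ is ancestral. Hence $G^*$ has a topological order that lists $Z$, then $v$, then $u$, then the remaining nodes. Exchanging $v$ and $u$ changes only their two conditionals. The new order defines a minimal DAG other than $G^*$, with redundancy exactly $\varepsilon+\gamma(v,u)$. So $\varepsilon'\le\varepsilon+\gamma$.

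Conversely, let $G\ne G^*$ be minimal, with topological order $\pi$. Then $\pi$ is not topological for $G^*$, so some prefix is not ancestral. Let $A_{k-1}$ be the largest such prefix. Then $A_k$ is ancestral and contains a child of $\pi_k$. Lemma A.1(i) for $G$, together with (2), gives

$$D(G)\ge f(A_{k-1})-c\ge\gamma-\varepsilon-4c .$$

This proves (c).

**Exact recovery.** By (c), $\varepsilon'>3\varepsilon+4c$ implies $\gamma>2\varepsilon+4c$, so assume the latter. Suppose that $S_k$ is ancestral, as $S_p$ is. Removing a sink of $S_k$ leaves an ancestral set, whose score is at most $\varepsilon+c$. By (2), removing any other node gives a score above $\varepsilon+c$. The oracle therefore picks a sink, and $S_{k-1}$ is ancestral. By induction $\pi$ is topological for $G^*$, and minimality gives $G_\pi=G^*$. This proves (a).

With query error $\zeta$, the selected node has score within $4\zeta$ of the minimum. The same arguments then apply with $c+4\zeta$. ∎

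### A.4 Proof of Proposition 3.3

Put $M=P_{v|Z}$, $M'=P_{u|Z}$ and $J=P_{\{u,v\}|Z}$. The function $J$ is itself a positive density. For $S=Z+v$ and $T=Z+u$ it satisfies

$$J_S=M,\quad J_T=M',\quad J_{V|S}=P_{u|Z+v},\quad J_{V|T}=P_{v|Z+u},\quad J_{V|Z}=J.$$

Moreover $R(J)=(1,\chi)$, where $\chi$ is the cross ratio of $P$. Lemma A.2 and (K2) give

$$K(J)+K(\chi)\stackrel+\le K(P_{u|Z+v})+K(P_{v|Z+u}),\qquad K(J)\stackrel+\le K(\chi)+K(M,M').$$

Adding these yields

$$2K(J)\stackrel+\le K(P_{u|Z+v})+K(P_{v|Z+u})+K(M,M').\tag{3}$$

The set $Z+v$ is ancestral, so $I_A(M;P_{u|Z+v})\stackrel+\le f(Z+v)\stackrel+\le\varepsilon$. Therefore $K(J)\stackrel+\ge K(M)+K(P_{u|Z+v})-\varepsilon$. Substituting into (3) and rearranging gives $\gamma(v,u)\stackrel+\ge I_A(M;M')-2\varepsilon$.

For the second inequality, $(P_Z,M)$ determines $P_v$ and $(P_Z,M')$ determines $P_u$. Data processing, followed by subadditivity, gives

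$$I_A(P_v;P_u\mid P_Z)\stackrel+\le I_A(M;M'\mid P_Z)\stackrel+\le I_A(M;M')+I_A\big(P_Z;(M,M')\big).$$

Since $P_{V|Z}$ determines $(M,M')$ and $Z$ is ancestral, the last term is at most $\varepsilon$ up to a constant. ∎

## B Constructions

All distributions here are rational tables, and $\mu$ is uniform. We take parameters satisfying (1). Any $r$ of them have joint complexity $rn+O(\log n)$: the upper bound is immediate, and the lower bound follows from (1) by describing the other $p-r$ parameters literally. For signs we write $x_F=\prod_{j\in F}x_j$.

### B.1 Proof of Theorem 3.4

Every nontrivial query asks for $K(P_{U|A})$ with $A\subsetneq U$.

**Part (a).** Let $H$ be a set of $t$ nodes, to be chosen later. For $W\subseteq V$ put

$$g_W(x)=2^{-p}\sum_{F\subseteq W,\ |F|=k,\ F\cap H\ne\emptyset}x_F,\qquad\text{so that } |g_W|<1 .$$

Call $U$ *active* if $|U|\ge k$ and $U$ meets $H$. If $U$ is inactive, then $g_U=g_A=0$. If $U$ is active, then $g_U\ne g_A$, because $k\ge2$ allows a $k$-subset of $U$ that meets both $H$ and $U\setminus A$.

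Each variable consists of $p$ signs, one in each of $p$ independent layers. Layer $i$ has the positive density

$$Q^i=(1+\theta_ix_i)(1+x_i\,g_{V-i}).$$

Its marginal on $U$ is $(1+\theta_ix_i)(1+x_ig_{U-i})$ if $i\in U$, and $1+\theta_ig_U$ otherwise. There are three cases for $Q^i_{U|A}$.

- If $i\in A$, it does not involve $\theta_i$.
- If $i\in U\setminus A$, it is a known positive function times $(1+\theta_ix_i)/(1+\theta_ig_A)$. This determines $\theta_i$, since $|g_A|<1$.
- If $i\notin U$, it equals $(1+\theta_ig_U)/(1+\theta_ig_A)$. This determines $\theta_i$ if $U$ is active, and equals $1$ otherwise.

The conditional $P_{U|A}$ is the product of these factors, and each factor can be recovered by averaging out the other layers. Describing $H$, $A$ and $U$ costs a constant. Hence

$$K(P_{U|A})=n\,|U\setminus A|+n\,(p-|U|)\,\mathbb I[U\text{ active}]+O(\log n).$$

In particular $K(P)=pn+O(\log n)$, and

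$$D(G_\pi)=n\sum_{l=1}^p(p-l)\,\mathbb I[A_l\text{ active}]+O(\log n).$$

An order that places $H$ last has redundancy $\binom t2n+O(\log n)$.

Answer each query by the displayed formula without its error term, treating every set of size at least $k$ as active. Collect the queried sets $U$ of size at least $k$, together with the prefix $A_k$ of the output. There are at most $2^t-1$ of them. A uniformly random $H$ misses any one of them with probability at most $\binom kt/\binom{2k}t\le2^{-t}$, so some $H$ meets them all.

For this $H$ all answers are valid, and $A_k,\dots,A_p$ are active. The output has redundancy $\binom{k+1}2n+O(\log n)$.

**Part (b).** We set a conditional to zero where its conditioning event has probability zero. The redundancy of an order is $\sum_lK(P_{\pi_l|A_{l-1}})-K(P)$.

Let $N=\binom pk$ and let $q>N$ be prime. Put $w_j=(1,j,\dots,j^k)\in\mathbb F_q^{k+1}$, and let $W_U$ be the span of $\{w_j:j\in U\}$. Any $k+1$ of these vectors are independent, so the $W_F$ with $|F|=k$ are distinct hyperplanes. Since $q^k>(N-1)q^{k-1}$, each contains a vector $\ell_F$ that lies in none of the others.

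The $\ell_F$ are nonzero and pairwise non-proportional. Hence the functions $\phi_F(y)=\mathbb I[\langle\ell_F,y\rangle=0]-1/q$ are nonzero, centered and pairwise orthogonal under the uniform law.

Fix a $k$-set $H$. Draw $Y\in\mathbb F_q^{k+1}$ with density $1+\frac{\theta_1}N\sum_{F\ne H}\phi_F$, and set $X_j=\langle w_j,Y\rangle$. For uniform $Y$, the conditional mean of $\phi_F$ given $X_U$ is $\phi_F$ if $\ell_F\in W_U$, and zero otherwise. Writing $P^0$ for the law of $X$ under uniform $Y$, we obtain

$$P_U=P^0_U\,(1+\theta_1g_U),\qquad g_U=\frac1N\sum_{F\ne H,\ \ell_F\in W_U}\phi_F .$$

If $|U|<k$, the sum is empty, because $U$ lies in at least two $k$-sets. If $|U|=k$, its only possible term is $F=U$. If $|U|>k$, it has all $N-1$ terms.

Thus $g_U\ne g_A$ exactly when $|A|\le k\le|U|$ and $U\ne H$. In that case $P_{U|A}$ determines $\theta_1$ and has complexity $n+O(\log n)$. Otherwise it does not involve $\theta_1$ and has bounded complexity. An order therefore has redundancy $O(\log n)$ if $A_k=H$, and $n+O(\log n)$ otherwise.

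Answer every query as if $U\ne H$. After at most $N-2$ queries, choose a $k$-set $H$ that is neither a queried $U$ nor the prefix $A_k$ of the output. ∎

### B.2 Proof of Proposition 6.1

With $F_j=pa_j+j$, the conditionals are $1+\theta_jx_{F_j}$. They are positive and depend on every parent. Each has complexity $n+O(\log n)$, and $P$ determines all parameters. Hence $\varepsilon=O(\log n)$.

For a reduced edge $v\to u$ we have $P_{\{u,v\}|Z}=(1+\theta_vx_{F_v})(1+\theta_ux_{F_u})$. Both monomials contain $x_v$, so averaging over $x_v$ gives

$$P_{u|Z}=1+\theta_v\theta_u\,x_{F_v\triangle F_u}.$$

This determines the product $\theta_v\theta_u$, which together with $\theta_u$ determines $\theta_v$. Hence $K(P_{u|Z})\ge n-O(\log n)$.

The log-odds of $X_v=1$ under $P_{v|Z+u}$ are

$$x_{F_v-v}\log\frac{1+\theta_v}{1-\theta_v}+x_{F_u-v}\log\frac{1+\theta_u}{1-\theta_u}.$$

Only the second term changes sign with $x_u$, so this conditional determines both parameters. Hence $K(P_{v|Z+u})\ge2n-O(\log n)$, and $\gamma(v,u)\ge n-O(\log n)$. Theorem 3.1(a) completes the proof. ∎

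## C Theory for the Instantiations

### C.1 Proof of Corollary 4.1

We first identify $P$ in the limit, in the spirit of Barron and Cover [1991]. Enumerate the rational boxes as $B_1,B_2,\dots$. Given $N$ samples, select the least $i\le N$ such that, for all $l\le N$, a $1/N$-approximation of $P^i(B_l)$ lies within $N^{-1/3}$ of the empirical frequency. Select $i=1$ if there is none.

By Hoeffding's inequality, the first index of $P$ fails this test with probability at most $2N\exp(-2N(N^{-1/3}-N^{-1})^2)$. This is summable, so almost surely that index eventually passes. Each earlier index differs from $P$ on some box and eventually fails, by the strong law of large numbers.

Run PEEL on the selected density with a fixed tie-breaking rule, replacing $K$ by its $N$-th computable upper approximation. Only finitely many complexities of features of $P$ are involved, and each approximation eventually equals its integer limit. ∎

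### C.2 Proof of Corollary 4.2

The score of a tuple of features is the entropy of its value in a uniformly chosen context. Entropy satisfies (K1) and (K2) with no additive constant, and Appendix A uses no other property of $K$. So Theorem 3.1 holds with $c=0$.

Under the sampling assumption, only finitely many joint distributions occur. Almost surely all of them eventually appear, and from then on the minimal DAGs are those of the population. The empirical redundancy of each minimal DAG converges to the sum of the entropies of its conditionals minus their joint entropy. This limit is zero exactly when those conditionals are mutually independent.

In particular $\varepsilon\to0$, and Theorem 3.1(b) gives $D(\hat G)\to0$. Since there are finitely many DAGs, the output is eventually one whose limit is zero. ∎
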